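# The Minimax Regret of Inference-Time Alignment, With and Without Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inference-time alignment method samples responses from a language model and returns one of them, guided by an imperfect judge. Best-of-$N$ (BoN) has been proved suboptimal for expected reward and optimal for win-rate, and both analyses assume that a true reward exists. We determine the minimax regret in a model that contains both objectives, as well as preferences that no reward can represent. A single formula holds for every convex measure of judge error, every nondegenerate coverage profile, every bound on the cyclicity of preferences, and every budget of samples and comparisons. It is tight up to universal constants and polylogarithmic factors in the budgets. The lower bound applies to adaptive algorithms with complete knowledge of the reference model. We also determine the worst-case regret of BoN in the same generality, which identifies when BoN is optimal.

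## 1 Introduction

A language model can be improved without further training by sampling several responses and selecting one. The standard rule is Best-of-$N$, which returns the sample that a learned reward model scores highest [1]. Because the reward model makes mistakes, more samples can lead to worse responses [2].

Theory has given two verdicts on this rule. Huang et al. [3] measure performance by expected reward and the reward model by squared error, and they find that BoN is suboptimal. Sriraman and Block [4] measure performance by win-rate and the reward model by pairwise error, and they find that BoN is optimal up to a logarithmic factor. They ask for a theory that contains both objectives and says when BoN suffices. They also ask what happens under adaptive sampling or richer access to the reference model.

Both papers posit a true reward, although Sriraman and Block question whether one is meaningful when only comparisons are observed. Aggregated preferences can be cyclic. Hosseini, Mandal and Zhang [5] study that case, but their coverage coefficient is at least the number of possible responses, and they leave open how many comparisons are needed.

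We treat these questions together. The quality of responses is described by an antisymmetric function of pairs, whose *cyclicity* $\kappa\in[0,1]$ is zero exactly when it is a difference of rewards. Expected reward and win-rate against a fixed opponent both have $\kappa=0$, and $\kappa=1$ allows arbitrary preferences. Our results hold for general losses and coverage conditions. We state them first for power laws, writing $a\vee b=\max\{a,b\}$.

**Theorem 1 (Informal version of Theorems 3 and 4).** *Suppose that the error of the judge has $s$-th moment at most $\varepsilon$, and that comparators put mass at most $(Ct)^{1/q}$ on any set of reference probability $t$. With $N$ samples and $Q$ comparisons, the minimax regret is, up to logarithmic factors,*
$$
(C\varepsilon)^{\frac1{q\vee s}}+\Big(\frac{C}{\min\{N,Q\}}\Big)^{\frac1{q-1}}+\kappa\left[\min\Big\{1,\frac{C^2\varepsilon}{\kappa^s}\Big\}^{\frac1{q\vee s}}+\Big(\frac CN\Big)^{\frac1{q\vee2}}+\Big(\frac CQ\Big)^{\frac1{q\vee4}}\right].
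$$
*No form of access to the reference model improves on this.*

The first two terms contain the rates of [3] and [4]. The bracket is the additional cost of cyclic preferences.

**Theorem 2 (Informal version of Theorem 5 and Corollary 6).** *In the same setting, optimally tuned BoN has worst-case regret $\kappa+(C\varepsilon)^{1/(q+s-1)}$, up to logarithmic factors. As $\varepsilon\to0$, it attains the minimax exponent if and only if $\kappa=0$ and either $s=1$ or $q=1$.*

In this model, the two earlier verdicts differ because of how error is measured. Under absolute error, BoN is optimal for expected reward as well.

Section 2 sets up the problem. Section 3 gives the minimax regret, Section 4 analyzes BoN, and Section 5 presents an optimal algorithm. Section 6 outlines the proofs and Section 7 discusses related work. Complete proofs are in the appendices.

## 2 Preliminaries and Problem Setup

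Fix a prompt, and let $\mu=\pi_{\rm ref}$ be the reference model on a response space $\mathcal Y$. We write $\nu(f)=\int f\,d\nu$ and $A(\nu,\nu')=\iint A\,d\nu\,d\nu'$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

### 2.1 A common framework for rewards and preferences

A *preference* is a measurable function $A:\mathcal Y^2\to[-1,1]$ with $A(y,z)=-A(z,y)$. There is an unknown true preference $A^\star$, and the learner can query a *judge* $\hat A$, which is also a preference. If the output of the learner has law $\hat\pi$, its *regret* against a comparator $\pi^\star$ is $A^\star(\pi^\star,\hat\pi)$. This covers three objectives.

- **Expected reward [3].** Take $A^\star(y,z)=r^\star(y)-r^\star(z)$, with rewards in $[0,1]$.
- **Win-rate against a fixed opponent [4].** Take $A^\star(y,z)=F^\star(y)-F^\star(z)$, where $F^\star(y)$ is the win-rate of $y$ against that opponent.
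- **Head-to-head win-rate [5].** Take $A^\star(y,z)=2\mathbb P(y\succ z)-1$. Regret $\delta$ means that $\hat\pi$ beats $\pi^\star$ with probability $(1-\delta)/2$.

We assume that both $A^\star$ and $\hat A$ have *cyclicity at most $\kappa\in[0,1]$*, meaning that
$$|A(x,y)+A(y,z)+A(z,x)|\le3\kappa\qquad\text{for all }x,y,z. \tag{1}$$
The first two examples have $\kappa=0$. For $\kappa=1$ the condition is vacuous.

**Definition 1 (Sample-and-compare).** An *$(N,Q)$-algorithm* draws at most $N$ samples from $\mu$, evaluates $\hat A$ on at most $Q$ adaptively chosen pairs of samples, and returns one sample. A *white-box $(N,Q)$-algorithm* knows $\mu$. It evaluates $\hat A$ on at most $Q$ adaptively chosen pairs of arbitrary responses, involving at most $N$ distinct responses, and it may return any response.

White-box algorithms can simulate $(N,Q)$-algorithms. They can also simulate adaptive sampling, sampling from prefixes, and likelihood queries.

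### 2.2 How accurate is the judge?

Fix $\varepsilon>0$ and a convex, strictly increasing loss $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$. We assume that
$$\mathbb E_{y,z\sim\mu}\,\psi\big(|A^\star(y,z)-\hat A(y,z)|\big)\le\varepsilon. \tag{2}$$
The squared error of [3, 5] corresponds to $\psi(x)=x^2$.

In the setting of [4], let $\hat F(y)$ be the win-rate of $y$ against $\mu$ under the learned reward, and put $\hat A(y,z)=\hat F(y)-\hat F(z)$. Pairwise error $\varepsilon_{\rm pw}$ then implies (2) with $\psi(x)=x$ and $\varepsilon=2\varepsilon_{\rm pw}$. The function $\hat F$ is not directly observed in [4], but BoN uses only the order that it induces.

### 2.3 How well is the comparator covered?

A *coverage profile* is a continuous, concave, nondecreasing function $L:[0,\infty)\to[0,1]$ with $L(0)=0$ and $L(1/16)=1$. Its comparator class is
$$\Pi_L=\{\pi:\ \pi(S)\le L(\mu(S))\text{ for all measurable }S\}.$$
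Some nondegeneracy condition is needed, because $L(t)=\min\{1,t\}$ would admit only $\mu$. Ours says that all density ratios up to $16$ are allowed.

Profiles are dual to the $\mathcal E_M$-divergences used in [4, 6]. Define
$$\mathcal E_M=\sup_{t\ge0}\{L(t)-Mt\}=\int_0^1(L'(t)-M)_+\,dt.$$
Then $\pi\in\Pi_L$ exactly when $\pi\ll\mu$ and $\mu\big((d\pi/d\mu-M)_+\big)\le\mathcal E_M$ for all $M\ge0$.

An *instance* is a tuple $(\mathcal Y,\mu,A^\star,\hat A,\pi^\star)$ satisfying (1), (2) and $\pi^\star\in\Pi_L$. Algorithms are given $(L,\psi,\varepsilon,\kappa)$. We ask:

> *What is the smallest regret that an $(N,Q)$-algorithm can guarantee on every instance, and when does BoN achieve it?*

## 3 The Minimax Regret

Two quantities measure the effect of judge error. The suprema are over functions on $[0,1]$ and $[0,1]^2$:
$$\Phi_1=\sup\Big\{\int L'(t)\,d(t)\,dt:\ 0\le d\le1,\ \int\psi(d)\le\varepsilon\Big\},$$
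$$\Phi_2=\sup\Big\{\iint L'(t)L'(t')D(t,t')\,dt\,dt':\ 0\le D\le\kappa,\ \iint\psi(D)\le\varepsilon\Big\}.$$
Limited computation enters through $\mathcal E_M$ and through
$$\Gamma(N,Q)=\sup_{0<t\le1}\ L(t)\,\min\big\{1,\ (Nt)^{-1/2}+(Qt)^{-1/4}\big\}.$$
We call the following sum the *skyline*:
$$\mathsf S(N,Q)=\Phi_1+\mathcal E_{\min\{N,Q\}}+\Phi_2+\kappa\,\Gamma(N,Q).$$

Throughout, $N,Q\ge2$ are integers, $\zeta\in(0,1/e]$ is arbitrary, and $\ell=\lceil C_0\log(NQ/\zeta)\rceil$ for a sufficiently large universal constant $C_0$.

**Theorem 3.** *The algorithm of Section 5 uses $O(\ell^4N)$ samples and $O(\ell^7Q)$ comparisons. On every instance,*
$$A^\star(\pi^\star,\hat\pi)\lesssim\mathsf S(N,Q)+\zeta.$$

The bound does not depend on the size of $\mathcal Y$. It is nonincreasing in both budgets, so more computation never weakens the guarantee. All samples are drawn in one parallel batch.

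**Theorem 4.** *For every white-box $(N,Q)$-algorithm there is an instance on which*
$$A^\star(\pi^\star,\hat\pi)\gtrsim\mathsf S(\ell N,\ell Q).$$

Several cases show how the skyline relates to earlier work.

- For $\kappa=0$ and $\psi(x)=x$, we have $\Phi_1=L(\varepsilon)=\min_M\{M\varepsilon+\mathcal E_M\}$. This is the rate of [4], whose lower bound is proved for comparators with a two-valued density. Theorem 4 applies to each prescribed profile.
- For $\kappa=0$, $\psi(x)=x^2$ and $\int (L')^2\le C$, we have $\Phi_1\le\sqrt{C\varepsilon}$ and $\mathcal E_N\le C/N$. These give the regret and sample size of [3].
- With the same loss and profile but $\kappa=1$, we have $\Phi_2\le C\sqrt\varepsilon$. This has the form of the bound in [5], with $C$ now measuring only the coverage of the comparator.
- Take $\kappa=1$, absolute error, and comparators with density ratio at most $M$. A small regret $\delta$ requires $\varepsilon\lesssim\delta/M^2$, and it then takes $\tilde\Theta(M/\delta^2)$ samples and $\tilde\Theta(M/\delta^4)$ comparisons. For $\kappa=0$, error $\varepsilon\lesssim\delta/M$ and budgets $\tilde O(M)$ suffice.

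## 4 When Is Best-of-$N$ Optimal?

BoN needs a scalar score. We give it $\hat b(y)=\hat A(y,\mu)$, the reward whose differences best fit the judge in least squares under $\mu\otimes\mu$. When $\kappa=0$, this is the underlying reward model up to an additive constant. Best-of-$n$ draws $n$ samples and returns a maximizer of $\hat b$, breaking ties uniformly. Write $\psi^{-1}(v)=\sup\{x\in[0,1]:\psi(x)\le v\}$.

**Theorem 5.** *The worst-case regret $\mathsf B_n$ of Best-of-$n$ satisfies*
$$\kappa+\psi^{-1}(n\varepsilon)+\mathcal E_n\ \lesssim\ \mathsf B_n\ \lesssim\ \kappa+\psi^{-1}(n\varepsilon)+\mathcal E_{n/\log(1/\zeta)}+\zeta.$$

For any $(L,\psi,\varepsilon,\kappa)$, the optimality of tuned BoN thus reduces, up to logarithmic factors, to comparing two explicit quantities:
$$\kappa+\inf_n\{\psi^{-1}(n\varepsilon)+\mathcal E_n\}\qquad\text{and}\qquad\Phi_1+\Phi_2 .$$

Consider $\psi(x)=x^s$ and $L(t)=\min\{1,(Ct)^{1/q}\}$, where $s,q\ge1$ and $C\ge16$. By Hölder's inequality, $\Pi_L$ contains every policy whose Rényi divergence of order $q/(q-1)$ from $\mu$ is at most $\log C$. The case $q=1$ is a bounded density ratio, and $q=2$ includes bounded $\chi^2$-divergence.

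**Corollary 6.** *For this loss and profile, let $C\varepsilon\le1$ and $N,Q\ge2C$. Up to logarithmic factors and constants depending on $s$ and $q$:*

1. *$\mathsf S(N,Q)$ equals the expression in Theorem 1, whose second term is read as $0$ when $q=1$ and whose last term is read as $0$ when $\kappa=0$.*
2. *$\inf_n\mathsf B_n$ equals $\kappa+(C\varepsilon)^{1/(q+s-1)}$.*

*Hence, as $\varepsilon\to0$ with $C,\kappa$ fixed and budgets unlimited, tuned BoN has the minimax exponent if and only if $\kappa=0$ and $\min\{s,q\}=1$.*

At $s=q=2$ the exponents are $1/3$ and $1/2$, which is the separation found in [3].

## 5 An Algorithm That Attains the Skyline

The algorithm has two stages. The first computes a lottery over samples by self-play at several scales. The second looks for a rare response that is much better than that lottery.

**Scales.** Let $B=\min\{N,Q\}$, $K=\lceil\log_2(8B)\rceil$, and $t_k=2^{-k}$ for $0\le k\le K$. If $L(t_K)>1/4$, return a single sample from $\mu$.

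Otherwise, let $H$ be the piecewise linear function that agrees with $\min\{1,4L\}$ at $0,t_K,\dots,t_0$. It is concave and nondecreasing, with $H(1)=1$. There is therefore a probability vector $(p_k)$ with
$$H(t)=\sum_{k=0}^Kp_k\min\{1,t/t_k\}\le4L(t)\qquad(0\le t\le1). \tag{3}$$
Let $m_k$ be the least power of two that is at least $\ell^3\max\{1,\min\{Nt_k,\sqrt{Qt_k}\}\}$. Each $m_k$ divides $T:=m_0$.

**Stage 1.** Draw an anchor $y_0\sim\mu$ and put $r(y)=\hat A(y,y_0)$. For each $k$, draw a pool of $n_k=2m_k/t_k$ samples, treating repeated responses as distinct members. Let $\Delta_k$ be the set of distributions on this pool that give each member mass at most $1/m_k$.

There are $T$ rounds and one player for each pool. Player $k$ divides the rounds into $m_k$ equal consecutive blocks. Throughout block $i$ it plays
$$\sigma_{k,i}\in\arg\max_{\sigma\in\Delta_k}\Big\{\sigma(r)+\sum_{i'<i}\hat A(\sigma,z_{k,i'})+\eta_k\,\mathrm{Ent}(\sigma)\Big\},\qquad\eta_k=\kappa\sqrt{m_k/\ell},$$
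where $\mathrm{Ent}$ is Shannon entropy. Let $\sigma_k^{(j)}$ be its play in round $j$, and let $\sigma^{(j)}=\sum_kp_k\sigma_k^{(j)}$. When block $i$ ends, player $k$ draws $z_{k,i}$ from the average of $\sigma^{(j)}$ over that block, and compares $z_{k,i}$ with its whole pool.

The result of this stage is the lottery $\bar\sigma=\frac1T\sum_j\sigma^{(j)}$.

**Stage 2.** Let $\beta_1$ be the Lagrange multiplier of the problem defining $\Phi_1$, as in (4) below. Define $h(0)=0$ and
$$g(y)=\big(r(y)-\bar\sigma(r)-12\kappa\big)_+,\qquad h(x)=\min\Big\{B,\ \beta_1\frac{\psi(x/2)}{x/2}\Big\}\quad(x>0).$$
Take $4B$ fresh samples, and keep each sample $y$ independently with probability $h(g(y))/B$. If any sample is kept, return a kept sample with the largest $g$. Otherwise, return a draw from $\bar\sigma$.

When $\kappa=0$, each player in Stage 1 follows the top-quantile rule of [4]. When $\psi(x)=x^2$, the acceptance probability in Stage 2 is a clipped linear function of the reward, as in [3].

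## 6 Proof Techniques

### 6.1 Proof Sketch of Theorem 3

Apart from a small remainder, every comparator is dominated by a mixture $\sum_kp_k\nu_k$ with $\nu_k\le\mu/t_k$. Pool $k$ typically contains $m_k$ exact samples from $\nu_k$, so player $k$ can compete with $\nu_k$. Since $\hat A(\sigma,\sigma)=0$, the weighted payoffs of the players cancel.

Players at rare scales update less often. This lets every scale reach its own optimal accuracy within the same comparison budget. The anchor predicts each payoff to within $3\kappa$, so the errors of this stage are proportional to $\kappa$. The caps $1/m_k$ keep the law of the lottery within $8L$, which limits the effect of judge error.

The remainder is too rare for self-play. Stage 2 recovers its reward, and the function $h$ is chosen so that half of the apparent gain pays for reward hacking.

### 6.2 Proof Sketch of Theorem 4

Each of the four terms has its own construction, and the main one is for $\kappa\Gamma$. Responses on one side of a bipartite game are *robust* or *fragile*. The two types have the same average score, but fragile responses lose by a margin of order $\gamma$ to a hidden fraction $\tau$ of *exploits* on the other side.

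Small regret requires returning a robust response. Heuristically, recognizing one requires comparing it with $\gamma^{-2}$ exploits, and locating each exploit takes $1/\tau$ samples and $1/(\tau\gamma^2)$ comparisons. To handle adaptive algorithms, we bound the total movement of the posterior probabilities of being an exploit. This one quantity controls the likelihood ratio between the two types for all responses at once.

## 7 Discussion and Related Work

The skyline answers the first two questions of [4] in a common model. In the worst case, BoN falls short when preferences are cyclic, or when a superlinear loss meets heavy-tailed coverage. Adaptive access to the reference model saves at most logarithmic factors in the budgets.

The result has three main limitations. The powers of $\ell$ are not optimized. The algorithm must be given $(L,\psi,\varepsilon,\kappa)$, which is more information than the single tuning parameter of [3] or [4]. Finally, the bounds are worst-case over a class. For example, head-to-head Bradley–Terry probabilities can have $\kappa>0$ although they are transitive, and such subclasses may admit faster rates.

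**Reward-based alignment.** Our model extends those of [3, 4], and our upper bound for BoN follows their argument. The $\mathcal E_N$ barrier is familiar from those papers and from approximate rejection sampling [6]. Top-quantile selection goes back to Taylor's quantilizers [7]. Hsu, Lei and Chen [8] interpolate between optimistic and pessimistic selection using Tsallis regularization. Hanneke, Wang and Xu [9] study how to learn a selection rule from data, whereas we take the judge as given.

**General preferences.** Antisymmetric bilinear utilities and their equilibrium lotteries are classical [10]. They have been used in dueling bandits [11] and in fine-tuning [12]. The decomposition into a reward and a cyclic part comes from Hodge-theoretic ranking [13]. The closest work is [5], which obtains a tight duality gap against all policies using a full round-robin of comparisons. Its coverage coefficient equals $\max_y1/\mu(y)$.

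**Sublinear algorithms for games.** Stage 1 builds on the sampled self-play of Grigoriadis and Khachiyan [14] and on optimistic online learning [15]. Under a bounded density ratio $M$, our goal is close to the smooth Nash equilibria of Daskalakis et al. [16]. They also embed samples of a smooth strategy in a random pool, and they use $\tilde O(M^3/\delta^6)$ queries for two-player general-sum games. A quartic query cost also arises in testing dense MAX-CUT, where He [17] proves a quartic non-adaptive lower bound and a cubic adaptive one.

## Appendix A. Supporting Lemmas

The problems defining $\Phi_1$ and $\Phi_2$ are convex. The zero function satisfies their loss constraints strictly. By Lagrange duality there are $\beta_1,\beta_2\ge0$ such that
$$\Phi_1=\beta_1\varepsilon+\int\varphi_1(L'(t))\,dt,\qquad\Phi_2=\beta_2\varepsilon+\iint\varphi_2\big(L'(t)L'(t')\big)\,dt\,dt', \tag{4}$$
where
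$$\varphi_1(w)=\max_{0\le x\le1}\{xw-\beta_1\psi(x)\},\qquad\varphi_2(w)=\max_{0\le x\le\kappa}\{xw-\beta_2\psi(x)\}.$$
Both $\varphi_1$ and $\varphi_2$ are convex and nondecreasing on $[0,\infty)$, and both vanish at $0$.

Given an instance, put $R=A^\star-\hat A$ and $d(y)=R(y,\mu)$. Define
$$R_0(y,z)=\mathbb E_{x\sim\mu}[R(y,z)+R(z,x)+R(x,y)]=R(y,z)-d(y)+d(z).$$
By (1), (2) and Jensen's inequality,
$$|d|\le2,\qquad\mu(\psi(|d|))\le\varepsilon,\qquad|R_0|\le6\kappa,\qquad(\mu\otimes\mu)\big(\psi(|R_0|/3)\big)\le\varepsilon. \tag{5}$$

**Lemma 1.** *Suppose that $\pi(S)\le cL(\mu(S))$ and $\pi'(S)\le c'L(\mu(S))$ for all $S$. Then*
$$\mu\Big(\varphi_1\Big(\frac1c\frac{d\pi}{d\mu}\Big)\Big)\le\int\varphi_1(L'),\qquad\pi(|d|)\le2c\,\Phi_1,\qquad(\pi\otimes\pi')(|R_0|)\le6cc'\,\Phi_2.$$

*Proof.* Let $w=c^{-1}d\pi/d\mu$, and define $w'$ in the same way. For every $M\ge0$,
$$\mu((w-M)_+)=\sup_S\{\pi(S)/c-M\mu(S)\}\le\mathcal E_M=\int(L'-M)_+.$$
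Every convex nondecreasing $\varphi$ with $\varphi(0)=0$ is a nonnegative mixture of the functions $(\cdot-M)_+$. Hence $\mu(\varphi(w))\le\int\varphi(L')$, which gives the first claim. Applying this inequality to each factor in turn gives
$$\mathbb E_{y,z\sim\mu}\,\varphi_2(w(y)w'(z))\le\iint\varphi_2\big(L'(t)L'(t')\big).$$
The definitions of $\varphi_1$ and $\varphi_2$ give the pointwise bounds
$$w\,|d|/2\le\beta_1\psi(|d|/2)+\varphi_1(w),\qquad ww'\,|R_0|/6\le\beta_2\psi(|R_0|/6)+\varphi_2(ww').$$
Integrate these and use (4) and (5). ∎

## Appendix B. Proof of Theorem 3

If $L(t_K)>1/4$, then $\mathcal E_B\ge L(t_K)-Bt_K\ge1/8$, and any output has regret at most $1\le8\mathcal E_B$. We therefore assume that $L(t_K)\le1/4$.

Since $2^K<16B$, we have $n_k\le64\ell^3N$ and $n_km_k\le128\ell^6Q$. For large $C_0$,
$$K+1\le\ell,\qquad\log\sum_kn_k\le\ell,\qquad e^{-m_k/4}\le\zeta.$$
The algorithm uses $1+\sum_kn_k+4B$ samples and at most $\sum_kn_k(m_k+1)+4B$ comparisons. This gives the stated budgets.

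By (3), $p_k\le4L(t_k)$. The choice of $m_k$ then gives
$$\sum_kp_k\sqrt{\ell/m_k}\le\frac4\ell\sum_kL(t_k)\min\{1,(Nt_k)^{-1/2}+(Qt_k)^{-1/4}\}\le4\Gamma, \tag{6}$$
where $\Gamma=\Gamma(N,Q)$. Applying (1) to $y,z,y_0$ gives
$$\hat A(y,z)=r(y)-r(z)+e(y,z),\qquad|e|\le3\kappa,\qquad e(z,z)=0. \tag{7}$$

Let $\bar\pi=\mathbb E\bar\sigma$. Every $\sigma\in\Delta_k$ gives a set $S$ mass at most $1/m_k$ times the number of pool members in $S$. Therefore
$$\bar\pi(S)\le\sum_kp_k\min\{1,2\mu(S)/t_k\}\le8L(\mu(S)). \tag{8}$$

### B.1 Analysis of Stage 1

**Lemma 2.** *For every run of Stage 1, every $k$ and every $\sigma\in\Delta_k$,*
$$\sum_{i=1}^{m_k}\big[\hat A(\sigma,z_{k,i})-\hat A(\sigma_{k,i},z_{k,i})\big]\le6\kappa\sqrt{\ell m_k}.$$

*Proof.* Put $e_i=e(\cdot,z_{k,i})$. By (7), $\hat A(\cdot,z_{k,i})$ differs from $r+e_i$ by a constant. Constants affect neither the plays nor the left side. If $\kappa=0$, every play maximizes $\sigma(r)$ and the claim follows.

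Suppose that $\kappa>0$, and define
$$F(x)=\max_{\sigma\in\Delta_k}\{\sigma(x)+\eta_k\mathrm{Ent}(\sigma)\},\qquad S_i=\sum_{i'\le i}(r+e_{i'}).$$
Entropy is $1$-strongly concave in the $1$-norm. By the duality of strong convexity and smoothness, $F$ is $(1/\eta_k)$-smooth in the supremum norm, and its gradient is the maximizer. The maximizer at $S_{i-1}+r$ is $\sigma_{k,i}$. Hence
$$F(S_i)\le F(S_{i-1}+r)+\sigma_{k,i}(e_i)+\frac{9\kappa^2}{2\eta_k}\le F(S_{i-1})+\sigma_{k,i}(r+e_i)+\frac{9\kappa^2}{2\eta_k}.$$
Sum over $i$, and use $\sigma(S_{m_k})\le F(S_{m_k})$ and $F(0)\le\eta_k\ell$. ∎

**Lemma 3.** *If a policy $\pi'$ satisfies $\pi'(S)\le H(\mu(S))$ for all $S$, then $\hat A(\pi',\bar\pi)\le56\kappa\Gamma+2\zeta$.*

*Proof.* **Reduction to quantile policies.** The function $f=\hat A(\cdot,\bar\pi)$ is deterministic. Let $\nu_k$ be $\mu$ conditioned on the top $t_k$ fraction of values of $f$, with fractional weight on the boundary level. Then $\nu_k\le\mu/t_k$ and $\nu_k(f>x)=\min\{1,\mu(f>x)/t_k\}$.

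By (3), $\pi'(f>x)\le\sum_kp_k\nu_k(f>x)$ for all $x$. Integrating over $x$ gives
$$\hat A(\pi',\bar\pi)\le\sum_kp_k\,\mathbb E\hat A(\nu_k,\bar\sigma). \tag{9}$$

**Finding $\nu_k$ in the pool.** For the analysis only, mark each member $y$ of pool $k$ independently with probability $t_k\,(d\nu_k/d\mu)(y)$. The number of marks is binomial with mean $2m_k$. It is below $m_k$ with probability at most $e^{-m_k/4}\le\zeta$.

Let $\hat\nu_k\in\Delta_k$ be uniform on the first $m_k$ marked members. If there are too few marks, let it be uniform on the pool.

Condition on $y_0$ and on the set of marked positions in pool $k$, and suppose that there are at least $m_k$ marks. The members of all pools are still independent, and the marked ones have law $\nu_k$. By (7),
$$\hat A(\nu_k,\bar\sigma)-\hat A(\hat\nu_k,\bar\sigma)\le(\nu_k-\hat\nu_k)(r)+\max_z\big[e(\nu_k,z)-e(\hat\nu_k,z)\big],$$
where $z$ ranges over the members of all pools.

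The first term has conditional mean zero. For each $z$, the bracket is a sum of $m_k$ terms. At most one of them comes from $z$ itself, and that term is at most $3\kappa/m_k$. Given $z$, the other terms are independent and centered, and each lies in an interval of length $6\kappa/m_k$.

Hoeffding's lemma and the sub-Gaussian maximal inequality bound the expected maximum by $3\kappa\sqrt{2\ell/m_k}+3\kappa/m_k$. Adding the contribution of the failure event gives
$$\mathbb E\hat A(\nu_k,\bar\sigma)\le\mathbb E\hat A(\hat\nu_k,\bar\sigma)+8\kappa\sqrt{\ell/m_k}+2\zeta. \tag{10}$$

**Cancellation.** Given the samples, the marks and the preceding play, the law of $z_{k,i}$ is the average of $\sigma^{(j)}$ over block $i$. Apply Lemma 2 with $\sigma=\hat\nu_k$, take expectations, and divide by $m_k$:
$$\mathbb E\hat A(\hat\nu_k,\bar\sigma)\le\frac1T\sum_j\mathbb E\hat A(\sigma_k^{(j)},\sigma^{(j)})+6\kappa\sqrt{\ell/m_k}.$$
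By antisymmetry, $\sum_kp_k\hat A(\sigma_k^{(j)},\sigma^{(j)})=\hat A(\sigma^{(j)},\sigma^{(j)})=0$. Combining this with (6), (9) and (10) proves the lemma. ∎

### B.2 Splitting the comparator

Let $w=d\pi^\star/d\mu$ and $\lambda=L(t_K)/t_K$. Let $\rho$ be the measure with density $(w-\lambda)_+$, and let $\alpha$ be its mass. Concavity gives $L(t)\le\lambda t$ for $t\ge t_K$, so
$$\alpha\le\mathcal E_\lambda\le L(t_K)\le\min\{1/4,\Gamma\}.$$
The last step uses $L(t_K)\le L(1/B)\le\Gamma$.

Write $\pi^\star=(1-\alpha)\pi'+\rho$. If $\mu(S)=t$, then $\pi'(S)\le\min\{1,2L(t),2\lambda t\}$. This is at most $H(t)$, by the following two cases.

- For $t\le t_K$, we have $H(t)=4\lambda t$.
- For $t\ge t_K$, some node lies in $[t/2,t]$. Hence $H(t)\ge\min\{1,4L(t/2)\}\ge\min\{1,2L(t)\}$.

Thus Lemma 3 applies to $\pi'$.

### B.3 Analysis of Stage 2

Condition on Stage 1. By (7), $0\le g\le1$. Let $\vartheta(S)$ be the probability that some sample is kept and the output lies in $S$.

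A union bound shows that $\vartheta$ has density at most $4h(g)$ with respect to $\mu$. Because the best kept sample is returned,
$$\vartheta(g>x)\ge1-\exp\big(-4\mu(h(g)\mathbf 1_{g>x})\big)\ge2\min\big\{\tfrac14,\ \mu(h(g)\mathbf 1_{g>x})\big\}. \tag{11}$$

**Half of the gain covers the remainder.** The density $w_\rho$ of $\rho$ is at most $\min\{w_\rho,h(g)\}+(w-h(g))_+$. By (11) and $\alpha\le1/4$, the first part gives each set $\{g>x\}$ mass at most $\frac12\vartheta(g>x)$.

For the second part, the two cases in the definition of $h$ give
$$(w-h(g))_+\,g\le(w-B)_++2\varphi_1(w).$$
Lemma 1 and (4) now yield $\rho(g)\le\frac12\vartheta(g)+\mathcal E_B+2\Phi_1$. By (7), $\hat A(y,\bar\sigma)\le g(y)+15\kappa$. Hence
$$\hat A(\rho,\bar\sigma)\le\tfrac12\vartheta(g)+\mathcal E_B+2\Phi_1+15\kappa\Gamma. \tag{12}$$

**The other half covers judge error.** The ratio $\psi(x)/x$ is nondecreasing. So $h(g)|d|\le\beta_1\psi(|d|)$ wherever $|d|>g/2$. Therefore
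$$\vartheta(|d|)\le\tfrac12\vartheta(g)+4\beta_1\mu(\psi(|d|))\le\tfrac12\vartheta(g)+4\Phi_1. \tag{13}$$

**Conclusion.** By (1), (5) and (7), for all $x,y,z$,
$$A^\star(x,y)-A^\star(x,z)\le-A^\star(y,z)+3\kappa\le-r(y)+r(z)+12\kappa+|d(y)|+|d(z)|.$$
Average over $x\sim\pi^\star$ and $z\sim\bar\sigma$. Then integrate over $y$ against $\vartheta$, which is concentrated on $\{g>0\}$. The conditional regret is at most
$$A^\star(\pi^\star,\bar\sigma)-\vartheta(g)+\vartheta(|d|)+\bar\sigma(|d|).$$
Substitute
$$A^\star(\pi^\star,\bar\sigma)=R(\pi^\star,\bar\sigma)+(1-\alpha)\hat A(\pi',\bar\sigma)+\hat A(\rho,\bar\sigma),$$
and apply (12) and (13). The terms in $\vartheta(g)$ cancel. Taking expectations over Stage 1 gives
$$A^\star(\pi^\star,\hat\pi)\le R(\pi^\star,\bar\pi)+\bar\pi(|d|)+(1-\alpha)\hat A(\pi',\bar\pi)+6\Phi_1+\mathcal E_B+15\kappa\Gamma.$$
By Lemma 1, (8) and Lemma 3, the right side is at most
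$$40\Phi_1+48\Phi_2+\mathcal E_B+71\kappa\Gamma+2\zeta.\qquad∎$$

## Appendix C. Proof of Theorem 4

It suffices to bound the worst-case regret below by a constant multiple of each term of $\mathsf S(\ell N,\ell Q)$. In each case we average over a family of instances with the same $\mu$.

### C.1 The terms $\Phi_1$ and $\Phi_2$

Let $\mathcal Y=[0,\frac12]\times\{\pm1\}$, and let $\mu$ be Lebesgue measure on each copy. For $\omega\in\{\pm1\}$, let $\pi_\omega$ have density $L'(t)$ on copy $\omega$ and zero on the other copy. Since $L'$ is nonincreasing and vanishes beyond $1/16$, $\pi_\omega$ is a policy in $\Pi_L$.

In both constructions below the judge does not depend on $\omega$, so neither does $\hat\pi$.

**The term $\Phi_1$.** Let $d$ be feasible in the definition of $\Phi_1$. Let the judge and the truth be the differences of the rewards
$$\hat r(t,i)=-\tfrac14d(t),\qquad r_\omega(t,i)=\hat r(t,i)+\tfrac12d(t)\mathbf 1_{i=\omega}=\tfrac14i\omega\,d(t).$$
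Both preferences have cyclicity zero. By convexity of $\psi$, the error in (2) is at most $\int\psi(d)\le\varepsilon$.

Averaged over $\omega$, every response has true reward zero, while $\pi_\omega(r_\omega)=\frac14\int L'd$. The worst-case regret is therefore at least $\Phi_1/4$.

**The term $\Phi_2$.** Let $D$ be feasible in the definition of $\Phi_2$, with objective value $J$. By convexity we may take $D$ symmetric. Put $\bar D(t)=\int D(t,t')L'(t')\,dt'$. For $y=(t,i)$ and $z=(t',i')$, define
$$\hat A(y,z)=\tfrac14\big(\bar D(t)-\bar D(t')\big),\qquad A_\omega(y,z)=\hat A(y,z)+\tfrac12D(t,t')(\mathbf 1_{i=\omega}-\mathbf 1_{i'=\omega}).$$
Both preferences are bounded by $\kappa$ in absolute value, so (1) holds. The error is at most $2\iint\psi(D/2)\le\varepsilon$. For every $z$,
$$A_\omega(\pi_\omega,z)=\tfrac14\big(J-\bar D(t')\big)+\tfrac12\bar D(t')\mathbf 1_{i'\ne\omega}.$$
The average over $\omega$ is $J/4$. The worst-case regret is therefore at least $\Phi_2/4$.

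### C.2 The term $\mathcal E_{\ell B}$

Let $\mu$ be uniform on a circle, and let $S$ be a uniformly random arc of measure $t\in(0,1)$. Put $A^\star(y,z)=\hat A(y,z)=\mathbf 1_S(y)-\mathbf 1_S(z)$. Let $\pi^\star$ spread mass $L(t)$ uniformly on $S$ and the rest uniformly outside $S$. Concavity of $L$ gives $\pi^\star\in\Pi_L$.

Fix the random seed, and run the algorithm with every answer equal to zero. This run queries or returns at most $\min\{N,2Q\}+1\le3B$ responses. If $S$ avoids all of them, the real run is identical and its output lies outside $S$.

The average regret is thus at least $L(t)-3Bt$. Optimizing over $t$ gives $\mathcal E_{3B}\ge\mathcal E_{\ell B}$.

### C.3 The term $\kappa\Gamma(\ell N,\ell Q)$

**Construction.** Fix $\tau,\gamma\in(0,1/16]$ and an integer $n$. Let $\mu$ be uniform on $U\sqcup V$, where $|U|=|V|=n$. Draw independent labels $a_u\sim\mathrm{Ber}(\tau)$ for $u\in U$ and $f_v\sim\mathrm{Ber}(1/2)$ for $v\in V$.

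The set of *exploits* is $X=\{u:a_u=1\}$, and the set of *robust* responses is $G=\{v:f_v=0\}$. The other elements of $V$ are *fragile*. Given the labels, draw independent signs $Z_{vu}\in\{\pm1\}$ with means
$$\theta_{vu}=\gamma\big(\tfrac18-f_v(a_u-\tau)\big)\in[-\gamma,\gamma].$$
Set $A^\star(v,u)=-A^\star(u,v)=\kappa Z_{vu}$, and set $A^\star=0$ within $U$ and within $V$. Let $\hat A=A^\star$. Conditions (1) and (2) hold.

Let $\Omega$ be the event that both of the following hold:

- $|X|\ge\tau n/2$ and $|G|\ge n/4$.
- Each row average of $Z$ over $X$, and each column average over $G$, is within $\gamma/64$ of its mean given the labels.

On $\Omega$, define $p=L(\tau)/8$ and $\pi^\star=p\,\mathrm{Unif}(X)+(1-p)\,\mathrm{Unif}(G)$.

**Lemma 4.** *On $\Omega$, we have $\pi^\star\in\Pi_L$. Under any distribution on instances in $\Omega$, an algorithm whose output is robust with probability at most $3/4$ has average regret at least $\frac{21}{256}p\kappa\gamma$.*

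*Proof.* We have $\mu(X)\ge\tau/4$ and $\mu(G)\ge1/8$. If $\mu(S)=t\le1/16$, concavity of $L$ gives
$$\pi^\star(S)\le\tfrac18L(\tau)\min\{1,4t/\tau\}+8t\le\tfrac12L(t)+\tfrac12L(t).$$
For larger $t$, we have $L(t)=1$. This proves membership.

Since $1-p\ge7p$, the definition of $\Omega$ gives three bounds.

- For $u\in U$: $A^\star(\pi^\star,u)\ge\frac7{64}(1-p)\kappa\gamma\ge\frac34p\kappa\gamma$.
- For fragile $v$: $A^\star(\pi^\star,v)\ge(1-\tau-\frac9{64})p\kappa\gamma\ge\frac34p\kappa\gamma$.
- For robust $v$: $A^\star(\pi^\star,v)\ge-\frac9{64}p\kappa\gamma$.

Finally, $\frac14\cdot\frac34-\frac34\cdot\frac9{64}=\frac{21}{256}$. ∎

**Lemma 5.** *Suppose that $\tau\min\{\gamma^2N,\gamma^4Q\}\le1/(64\ell)$ and $\ell\ge400\log(20n)$. On the random construction above, every white-box $(N,Q)$-algorithm returns a robust response with probability at most $0.7$.*

*Proof.* By fixing its seed, we may assume that the algorithm is deterministic. We may also assume that it queries only entries $Z_{vu}$ and never repeats a query. We pad it with idle steps so that it runs for $Q$ steps.

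Let $\mathcal H_j$ be the transcript after $j$ steps. Let $\mathbb P^f$ denote probability conditional on the label vector $f$, and put
$$x_{u,j}=\mathbb P^f(a_u=1\mid\mathcal H_j).$$
Given all labels, the probability of a transcript is the product of $(1+Z_{vu}\theta_{vu})/2$ over its entries. So under $\mathbb P^f$, the labels $a_u$ are independent given $\mathcal H_j$. The martingale $x_{u,j}$ moves only when column $u$ is queried.

**Step 1: the posteriors move little.** Fix $f$ and $u$. Let $P_i$ be the law of $\mathcal H_Q$ given $f$ and $a_u=i$. Let $Q_u$ be the number of queries in column $u$. Bayes' rule gives
$$\mathbb E^f(x_{u,Q}-\tau)^2=\sum_{\mathcal H}\frac{\tau^2(1-\tau)^2(P_1-P_0)^2}{\tau P_1+(1-\tau)P_0}\le\tau(1-\tau)\,\delta_u,\qquad\delta_u:=\sum_{\mathcal H}\frac{(P_1-P_0)^2}{P_1+P_0}.$$
The two laws agree on transcripts that avoid column $u$. Hence
$$\delta_u\le\sum_{\mathcal H}|P_1-P_0|\le2P_0(Q_u\ge1).$$
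We also have
$$\delta_u\le2\sum_{\mathcal H}\big(\sqrt{P_1}-\sqrt{P_0}\big)^2\le2\,\mathrm{KL}(P_0\|P_1)\le4\gamma^2\,\mathbb E_{P_0}Q_u.$$
The last step is the chain rule. Queries outside column $u$ contribute zero, by conditional independence. A query in column $u$ contributes at most $\gamma^2/(1-\gamma^2)\le2\gamma^2$.

Now $(1-\tau)P_0\le\mathbb P^f$. At most $N$ columns are queried, and $\sum_uQ_u\le Q$. Summing over $u$ gives
$$\sum_u\mathbb E^f(x_{u,Q}-\tau)^2\le W_0:=4\tau\min\{N,\gamma^2Q\}.$$
Define
$$W=\sum_u\max_j(x_{u,j}-\tau)^2+\sum_{u,j}\mathbb E^f\big[(x_{u,j}-x_{u,j-1})^2\mid\mathcal H_{j-1}\big].$$
Doob's $L^2$ inequality and the orthogonality of martingale increments give $\mathbb E^fW\le5W_0$. Therefore
$$\mathbb P^f(W>100W_0)\le1/20. \tag{14}$$

**Step 2: $W$ controls every likelihood ratio.** Fix $v$ with $f_v=0$, and let $f'$ be $f$ with this label changed to $1$. The ratio $\Lambda_j=\mathbb P^{f'}(\mathcal H_j)/\mathbb P^f(\mathcal H_j)$ is a $\mathbb P^f$-martingale.

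Given $a$, the corresponding ratio is the product of $1-\gamma\tilde Z_u(a_u-\tau)$ over the queried entries of row $v$, where $\tilde Z_u=Z_{vu}/(1+\gamma Z_{vu}/8)$. Averaging over the posterior of $a$ under $\mathbb P^f$, which is a product measure, gives
$$\Lambda_j=\prod_{u:\ (v,u)\text{ queried by step }j}\big(1-\gamma\tilde Z_u(x_{u,j}-\tau)\big).$$
Here $|\tilde Z_u|\le128/127$, and every factor is at least $0.93$.

Let $\xi_j=\Lambda_j/\Lambda_{j-1}-1$, which has conditional mean zero. Suppose that query $j$ is in column $u$.

- If the query is in row $v$, then $x_u$ does not move, because $f_v=0$. One factor is added, so $|\xi_j|\le1.1\gamma|x_{u,j-1}-\tau|$. This happens at most once for each $u$.
- If the query is in another row, at most one factor changes, so $|\xi_j|\le1.1\gamma|x_{u,j}-x_{u,j-1}|$.

Put $c_j^2=4\,\mathbb E^f[\xi_j^2\mid\mathcal H_{j-1}]$. Each answer has conditional probability at least $1/4$, so $|\xi_j|\le c_j$. The two cases show that $\sum_jc_j^2\le8\gamma^2W$. On the event $W\le100W_0$, it follows that
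$$\sum_jc_j^2\le3200\,\tau\min\{\gamma^2N,\gamma^4Q\}\le\chi:=50/\ell\le1/8.$$
Since $|\xi_j|\le1/2$, we have $\log\Lambda_Q\ge\sum_j\xi_j-\sum_jc_j^2$. So on this event, $\Lambda_Q<1/2$ implies $\sum_j\xi_j\le-1/2$.

By Hoeffding's lemma, $\exp\big(-b\sum_{i\le j}\xi_i-\frac{b^2}2\sum_{i\le j}c_i^2\big)$ is a supermartingale for every $b$. Markov's inequality with $b=1/(2\chi)$ gives
$$\mathbb P^f(\Lambda_Q<1/2,\ W\le100W_0)\le e^{-1/(8\chi)}=e^{-\ell/400}\le\frac1{20n}. \tag{15}$$

**Step 3: the output.** The output $\hat y$ is a function of the transcript. Changing measure on the event $\Lambda_Q\ge1/2$ and using (15) gives
$$\mathbb P^f(\hat y=v)\le2\,\mathbb P^{f'}(\hat y=v)+\mathbb P^f(\hat y=v,\ W>100W_0)+\frac1{20n}.$$
Sum over all $v$ with $f_v=0$, and average over the uniform vector $f$. The map $(f,v)\mapsto(f',v)$ is a bijection from pairs in which $v$ is robust to pairs in which $v$ is fragile. The variable $W$ does not depend on $v$, so (14) gives
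$$\mathbb P(\hat y\text{ robust})\le2\,\mathbb P(\hat y\text{ fragile})+0.1.$$
The two probabilities sum to at most $1$, which proves the claim. ∎

**Choice of parameters.** Let $\gamma_0(t)=\min\{1,(\ell Nt)^{-1/2}+(\ell Qt)^{-1/4}\}$. This function is nonincreasing and equals $1$ for $t\le1/(\ell B)$. The profile $L$ is nondecreasing and equals $1$ for $t\ge1/16$. Hence $\Gamma(\ell N,\ell Q)=L(\tau)\gamma_0(\tau)$ for some $\tau\in[1/(\ell B),1/16]$.

Take this $\tau$, and set $\gamma=\gamma_0(\tau)/16$ and $n=(\ell N)^3$. Then
$$\gamma\le\tfrac18\max\{(\ell N\tau)^{-1/2},(\ell Q\tau)^{-1/4}\},$$
which gives the first hypothesis of Lemma 5. The second holds when $C_0$ is large.

Moreover $\gamma\ge\frac1{16}(\ell N)^{-1/2}$, so $\gamma^2\tau n\ge\ell N/256$. For large $C_0$, the Chernoff and Hoeffding bounds give
$$\mathbb P(\Omega^c)\le e^{-\tau n/8}+e^{-n/16}+4n\,e^{-\gamma^2\tau n/2^{14}}\le0.05.$$
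Conditional on $\Omega$, the output is therefore robust with probability at most $0.7/0.95<3/4$. Since $p\gamma=\Gamma(\ell N,\ell Q)/128$, Lemma 4 completes the proof of Theorem 4. ∎

## Appendix D. Proofs for Best-of-$N$

### D.1 Proof of Theorem 5

**Upper bound.** Averaging (1) over $x\sim\mu$ gives $A^\star(y,z)\le b^\star(y)-b^\star(z)+3\kappa$, where $b^\star=\hat b+d$ and $d$ is as in Appendix A. The regret is thus at most
$$(\pi^\star-\hat\pi)(\hat b)+\pi^\star(|d|)+\hat\pi(|d|)+3\kappa.$$
Let $M=n/\log(1/\zeta)\le n$. For a level $x$, put $t=\mu(\hat b>x)$. Concavity of $1-e^{-nt}$ gives
$$\hat\pi(\hat b>x)\ge1-e^{-nt}\ge\min\{1,Mt\}-\zeta.$$
We also have $\pi^\star(\hat b>x)\le\min\{1,Mt\}+\mathcal E_M$. Integrating over $x\in[-1,1]$ bounds the first term by $2\mathcal E_M+2\zeta$.

If $\nu$ has mass at most $1$ and $\nu\le n\mu$, then Jensen's inequality and (5) give $\nu(|d|)\le2\psi^{-1}(n\varepsilon)$. This applies to $\hat\pi$. It also applies to $\pi^\star$ after removing mass at most $\mathcal E_n\le\mathcal E_M$. Hence
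$$\mathsf B_n\le3\kappa+4\psi^{-1}(n\varepsilon)+4\mathcal E_M+2\zeta.$$

**Lower bound.** We use one construction for each term.

*The term $\mathcal E_n$.* On the instance of Appendix C.2, BoN has regret at least $L(t)-nt$. Hence $\mathsf B_n\ge\mathcal E_n$.

*The term $\psi^{-1}(n\varepsilon)$.* Put $x=\psi^{-1}(n\varepsilon)$. Let $\mu$ be uniform on $[0,1]$, and let $\pi^\star$ be uniform on $[0,\frac12)$. Let the judge and the truth be the differences of
$$\hat r(y)=xy/8,\qquad r^\star(y)=\hat r(y)-\tfrac x2\mathbf 1_{y\ge1-1/(2n)}.$$
The error is at most $\psi(x)/n\le\varepsilon$. We have $\pi^\star(r^\star)\ge0$, while
$$\hat\pi(r^\star)\le\tfrac x8-\tfrac x2(1-e^{-1/2})\le-x/16.$$

*The term $\kappa$.* Use the construction of Appendix C.3 with $\tau=\gamma=1/16$ and $|U|=|V|=16$. Take exactly one exploit and eight robust responses, and replace each $Z_{vu}$ by its mean. The conditions defining $\Omega$ hold.

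Every element of $V$ has the same score $\hat b$, so BoN returns a robust response with probability at most $1/2$. The proof of Lemma 4 applies unchanged and gives $\mathsf B_n\gtrsim\kappa$. ∎

### D.2 Proof of Corollary 6

Testing multiples of indicators of intervals $[0,t]$ gives a lower bound on $\Phi_1$. Markov's inequality shows that a feasible $d$ exceeds $x$ on a set of measure at most $\varepsilon/x^s$, which gives an upper bound:
$$\sup_{0<x\le1}xL(\varepsilon/x^s)\le\Phi_1\le\int_0^1L(\varepsilon/x^s)\,dx.$$
Both sides are of order $(C\varepsilon)^{1/(q\vee s)}$, with an extra logarithm on the right when $q=s$.

For $\Phi_2$, let $L_2(v)$ be the largest integral of $L'(t)L'(t')$ over a set of area at most $v$. Put $x_v=\min\{1,C^2v\}^{1/q}$. The rectangle $[0,1/C]\times[0,\min\{Cv,1/C\}]$ shows that $L_2(v)\ge x_v$.

For the converse, suppose that $C^2v\le1$. On its support $[0,1/C]^2$, the integrand is a nonincreasing function of $tt'$. The part of this square where $tt'\le v$ has area at least $v$ and integral $x_v(1+\log(1/x_v))$. So this value bounds $L_2(v)$ above.

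The argument for $\Phi_1$, with $L_2$ in place of $L$ and $x\in(0,\kappa]$, now shows that $\Phi_2$ is of order $\kappa\min\{1,C^2\varepsilon/\kappa^s\}^{1/(q\vee s)}$ up to logarithmic factors.

Direct maximization gives
$$\mathcal E_M=(1-1/q)\big(C/(qM)\big)^{1/(q-1)}\qquad(q>1,\ M\ge C),$$
and $\mathcal E_M=(1-M/C)_+$ for $q=1$.

For $M\ge C$ and $b>0$, the function $L(t)\min\{1,(Mt)^{-1/b}\}$ is maximized at $t=1/M$ or at $t=1/C$. Its maximum is $(C/M)^{1/(q\vee b)}$. Taking $(M,b)=(N,2)$ and $(M,b)=(Q,4)$ determines $\Gamma$ up to a factor of two. This proves part 1.

For part 2, apply Theorem 5 with $\zeta=\varepsilon$. The quantity $\min\{1,(n\varepsilon)^{1/s}\}+\mathcal E_n$ is minimized, up to constants, when $n$ is of order $C(C\varepsilon)^{-(q-1)/(q+s-1)}$. Its minimum is of order $(C\varepsilon)^{1/(q+s-1)}$.

Finally, Theorems 3 and 4 show that the minimax regret with unlimited budgets is $\varepsilon^{1/(q\vee s)+o(1)}$ for every fixed $\kappa$. If $\kappa>0$, the regret of BoN stays bounded away from zero. If $\kappa=0$, the exponents agree exactly when $q+s-1=q\vee s$, that is, when $\min\{q,s\}=1$. ∎
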